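# A Short Proof of Root-Exponential Accuracy for Coarse Quantization of Finite Frame Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krahmer, Saab, and Ward showed that Sigma-Delta quantization of $N$ frame coefficients of a signal in $\mathbb{R}^d$ can reach root-exponential accuracy in $\lambda:=N/d$, both for Sobolev self-dual frames and for harmonic frames. This note gives a short, self-contained proof of both results. Fix a midrise alphabet and a bound on the signal norm that is smaller than the largest level of the alphabet. For all $N>d$, a scheme of suitable order followed by Sobolev dual reconstruction has error at most $C\sqrt d\,e^{-c\sqrt\lambda}$ for either frame, where $C$ and $c$ depend only on the alphabet and the norm bound. If $\lambda\ge c^{-2}(\log d)^2$, the factor $\sqrt d$ can be dropped at the cost of halving the exponent. For harmonic frames this is stronger than the original result, whose exponent depends on $d$.

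## I. Introduction

Frame quantization stores a vector $x\in\mathbb{R}^d$ as a string of $N>d$ symbols from a finite alphabet $\mathcal A$. The vector is first expanded as $y=Ex$, with $E\in\mathbb{R}^{N\times d}$ of full rank. The coefficients $y$ are then converted to some $q\in\mathcal A^N$, and $x$ is estimated by $Fq$ for a left inverse $F$ of $E$. In coarse quantization the alphabet is fixed and may have only two elements, so accuracy must come from the oversampling rate $\lambda=N/d$.

The subject of this note is the theorem of Krahmer, Saab, and Ward [1] that Sigma-Delta ($\Sigma\Delta$) schemes achieve errors of order $e^{-c\sqrt\lambda}$ in this setting.

### A. $\Sigma\Delta$ quantization of bandlimited functions

Daubechies and DeVore [2] constructed stable one-bit $\Sigma\Delta$ schemes of every order $r$, which approximate bandlimited functions with error $O(\lambda^{-r})$. Güntürk [3] found schemes whose state variables grow only like $(Cr)^r$, and obtained exponential accuracy by letting $r$ increase with $\lambda$. Deift, Güntürk, and Krahmer [4] later optimized his construction.

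### B. $\Sigma\Delta$ quantization of finite frame expansions

The finite-dimensional theory began with Benedetto et al. [5]. Its particular difficulty is that summation by parts leaves boundary terms. Bodmann et al. [6] controlled these terms by designing frames that terminate smoothly, and Lammers et al. [7] by designing such duals for given frames. Blum et al. [8] introduced the Sobolev dual, which minimizes the relevant operator norm.

In [1], Sobolev duals are combined with the schemes of [3], [4] to prove two results.

- For Sobolev self-dual frames and $\lambda\gtrsim(\log d)^2$, the error is at most $Ce^{-c\sqrt\lambda}$, with constants independent of $d$ [1, Theorem 9]. The proof follows [9]. It uses the explicit singular values of the difference matrix $D$, the structure of $D^rD^{*r}-(DD^*)^r$, and Weyl's inequalities.
- For harmonic frames the same bound holds with both constants depending on $d$ [1, Theorem 18]. The proof uses Taylor expansions of iterated integrals, Vandermonde matrices, compactness, and a Riemann sum approximation.

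The survey [10] reports the results in this form, and we know of no shorter proof in the literature. Among related results, Lin [11] bounds the error of decimation-based duals with explicit dependence on $r$, under conditions on $N$ and the frequencies of the frame. Chou and Güntürk [12] reach exponential accuracy with a different type of quantizer.

### C. The present approach

We derive both results from one observation: *on a vector whose first $r$ entries vanish, $(D^*)^r$ acts as a circulant matrix.* It is therefore enough to find low-frequency vectors with $r$ leading zeros. For Sobolev self-dual frames, a dimension count provides them. For harmonic frames, we multiply by an explicit product of $r$ factors.

This replaces all the tools listed above, and it makes the exponent for harmonic frames independent of $d$. We also derive the required stable schemes from Markov's inequality, so no result on quantization is assumed.

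**Remark 1.** Several ideas below come from earlier work. The form of the quantizer, its stability criterion, the moment conditions on its filter, and the optimization of the order are from [3]. The self-dual frames and the overall error estimate are from [1]. The closeness of $D^r$ to a circulant matrix is noted in [1, Remark 13], although it is not used in the proofs there; see also [13]. Our dimension count is the usual interlacing argument for such low-rank perturbations. The product in Section IV is a closed-form, discrete version of the idea in [7] of correcting the canonical dual so that it vanishes at the boundary. Obtaining weights of small $\ell_1$ norm from a polynomial inequality and the Hahn–Banach theorem is the norming set method of [14], [15].

### D. Organization of the paper

Section II constructs the quantizer and reduces both theorems to one operator norm bound. Section III proves that bound for Sobolev self-dual frames, and Section IV proves it for harmonic frames.

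## II. Preliminaries

Throughout, $N>d\ge1$ and $r\ge1$ are integers, and $\lambda=N/d$. We use three textbook facts.

- *Markov's inequality* [16, Section 5.1]. A real polynomial $p$ of degree at most $r$ satisfies $\max_{[0,L]}|p'|\le\frac{2r^2}{L}\max_{[0,L]}|p|$.
- *The Hahn–Banach theorem.* A linear functional of norm at most $\beta$ on a subspace of $(\mathbb{R}^L,\|\cdot\|_\infty)$ can be written as $a\mapsto\sum_jh_ja_j$ with $\|h\|_1\le\beta$.
- *The Courant–Fischer theorem* [17]. If an $N\times N$ matrix $M$ satisfies $\|Mf\|_2\le\beta\|f\|_2$ on a $d$-dimensional subspace of $\mathbb{C}^N$, then its $d$ smallest singular values are at most $\beta$.

### A. Finite frames

We identify a frame with a matrix $E\in\mathbb{R}^{N\times d}$ of rank $d$ whose rows are the frame vectors. A *dual* of $E$ is a matrix $F$ with $FE=I$. The *canonical dual* is $E^\dagger=(E^*E)^{-1}E^*$.

Let $D$ be the $N\times N$ difference matrix, given by $(Du)_n=u_n-u_{n-1}$ with $u_0=0$. It is invertible, and $\|D\|_{2\to2}\le2$. The *Sobolev dual of order $r$* of $E$ is $F=(D^{-r}E)^\dagger D^{-r}$. Since $FD^r=(D^{-r}E)^\dagger$, we have

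$$
\|FD^r\|_{2\to2}=\frac1{\sigma_{\min}(D^{-r}E)}. \tag{1}
$$

### B. Sigma-Delta quantization

Fix an integer $K\ge1$, a step size $\delta>0$, and a number $0\le\mu<\delta(K-\frac12)$. The midrise alphabet is

$$
\mathcal A_K^\delta=\{\pm(m-\tfrac12)\delta:\ m=1,\dots,K\}.
$$

Let $Q$ round to a nearest element of $\mathcal A_K^\delta$. Then $|s-Q(s)|\le\delta/2$ whenever $|s|\le K\delta$.

We use the same class of schemes as [1, (7)–(8)]. A *$\Sigma\Delta$ scheme of order $r$* is specified by finitely supported real filters $h$ and $g$ with

$$
H(z):=1-\sum_{j\ge1}h_jz^j=(1-z)^r\sum_{j\ge0}g_jz^j. \tag{2}
$$

Given $y\in\mathbb{R}^N$, it starts from $v_n=0$ for $n\le0$ and computes

$$
q_n=Q\big((h*v)_n+y_n\big),\qquad v_n=(h*v)_n+y_n-q_n,\qquad n=1,\dots,N. \tag{3}
$$

We write $q=Q^{\Sigma\Delta}(y)$. As $y-q=v-h*v$, identity (2) shows that the state vector $u=((g*v)_n)_{n=1}^N$ satisfies

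$$
y-q=D^ru. \tag{4}
$$

The following constants depend only on $K$, $\delta$, and $\mu$, and are fixed for the rest of the paper:

$$
\kappa:=2+\left\lceil\frac{\delta}{\delta(K-\frac12)-\mu}\right\rceil\ge3,\qquad c:=\frac1{26\sqrt\kappa},\qquad C:=\frac{30\,\delta}{c^2}. \tag{5}
$$

### C. Stable schemes and the choice of the order

**Proposition 2.** *For every $r\ge1$ there is a $\Sigma\Delta$ scheme of order $r$ with alphabet $\mathcal A_K^\delta$ such that, for all $N$ and all $y\in\mathbb{R}^N$ with $\|y\|_\infty\le\mu$,*

$$
\|u\|_\infty\le2\delta\,(e\kappa r)^r.
$$

*Proof:* Set $L=\kappa r^2$. Let $p$ be a real polynomial of degree less than $r$, and let $M=\max_{[0,L]}|p|$. Markov's inequality gives $|p'|\le2M/\kappa$ on $[0,L]$. Every point of this interval is within distance one of $\{1,\dots,L\}$, so $M\le\max_{1\le j\le L}|p(j)|+2M/\kappa$. Hence

$$
|p(0)|\le M\le\frac\kappa{\kappa-2}\max_{1\le j\le L}|p(j)|.
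$$

Thus $(p(1),\dots,p(L))\mapsto p(0)$ is a well-defined linear functional of norm at most $\kappa/(\kappa-2)$. By the Hahn–Banach theorem, there is $h\in\mathbb{R}^L$ with

$$
\|h\|_1\le\frac{\kappa}{\kappa-2}\le3\qquad\text{and}\qquad p(0)=\sum_{j=1}^Lh_jp(j)\quad\text{whenever }\deg p<r. \tag{6}
$$

Taking $p(t)=t(t-1)\cdots(t-k+1)$ in (6) gives $H^{(k)}(1)=0$ for $0\le k<r$. So (2) holds for some $g$ supported in $\{0,\dots,L-r\}$. The $g_j$ are the coefficients of

$$
H(z)(1-z)^{-r}=H(z)\sum_{k\ge0}\binom{k+r-1}{r-1}z^k,
$$

and only the terms with $k\le L-r$ contribute to $g_0,\dots,g_{L-r}$. Therefore

$$
\|g\|_1\le(1+\|h\|_1)\sum_{k=0}^{L-r}\binom{k+r-1}{r-1}\le4\binom Lr\le4(e\kappa r)^r.
$$

Finally, suppose that $|v_j|\le\delta/2$ for all $j<n$. By (6) and the choice of $\kappa$,

$$
|(h*v)_n+y_n|\le\frac\delta2+\frac\delta{\kappa-2}+\mu\le K\delta,
$$

so $|v_n|\le\delta/2$ as well. By induction $\|v\|_\infty\le\delta/2$, and hence $\|u\|_\infty\le\frac\delta2\|g\|_1$. ■

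**Remark 3.** A filter satisfying (6) can be computed by linear programming. In what follows we use only (4) and a bound of the form $\|u\|_\infty\le A(Br)^r$. The explicit filters of [3], [4] may therefore be substituted, with a change of constants.

From now on, $Q^{\Sigma\Delta}$ denotes the scheme of Proposition 2.

**Proposition 4.** *Let $r=\lceil c\sqrt\lambda\rceil$. Suppose that the rows of $E$ have Euclidean norm at most one and that $F$ is a dual of $E$ with*

$$
\|FD^r\|_{2\to2}\le\left(\frac{32r}\lambda\right)^r. \tag{7}
$$

*Then the scheme of order $r$ satisfies, for all $x$ with $\|x\|_2\le\mu$,*

$$
\|x-FQ^{\Sigma\Delta}(Ex)\|_2\le C\sqrt d\,e^{-c\sqrt\lambda}. \tag{8}
$$

*If also $\lambda\ge c^{-2}(\log d)^2$, the error is at most $Ce^{-c\sqrt\lambda/2}$.*

*Proof:* We have $\|Ex\|_\infty\le\mu$, and (4) gives $x-Fq=FD^ru$. Put $t=c\sqrt\lambda$, so that $\lambda=676\kappa t^2$. By Proposition 2, (7), and $32e^3<676$,

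$$
\|x-Fq\|_2\le2\delta\sqrt N\left(\frac{32e\kappa r^2}\lambda\right)^r\le2\delta\sqrt d\;\frac tc\left(\frac rt\right)^{2r}e^{-2r}.
$$

Since $t\le r\le t+1$, we have $e^{-2r}\le e^{-2t}$ and

$$
\left(\frac rt\right)^{2r}\le\left(1+\frac1t\right)^{2t+2}\le\frac{e^2(1+t)^2}{t^2}\le\frac{2e^{2+t}}{t^2}.
$$

The error is thus at most $4e^2\delta\sqrt d\,e^{-t}/(ct)$. This proves (8), because $t\ge c$ and $4e^2<30$. The additional condition on $\lambda$ says that $\sqrt d\le e^{t/2}$, which gives the last claim. ■

## III. Sobolev self-dual frames

It remains to verify (7). We begin with the observation that serves for both families of frames.

### A. Differences of vectors with leading zeros

Let $\omega=e^{2\pi i/N}$, and let $\chi_k=(\omega^{kn})_{n=1}^N$ for $k\in\mathbb{Z}$. Two such vectors are equal if their indices agree modulo $N$, and orthogonal otherwise. We say that $f\in\mathbb{C}^N$ *has frequencies in* an interval $J$ if it is a linear combination of the $\chi_k$ with $k\in J$.

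**Lemma 5.** *Let $r\le N$. If $f$ has frequencies in $[-B,B]$ and $f_1=\dots=f_r=0$, then*

$$
\|(D^*)^rf\|_2\le\left(\frac{2\pi B}N\right)^r\|f\|_2.
$$

*Proof:* Consider the two shifts

$$
Tf=(f_2,\dots,f_N,0),\qquad Sf=(f_2,\dots,f_N,f_1).
$$

Then $D^*=I-T$. The hypothesis gives $T^jf=S^jf$ for $0\le j\le r$, so $(D^*)^rf=(I-S)^rf$. The distinct $\chi_k$ are orthogonal eigenvectors of $I-S$, with eigenvalues of modulus $|1-\omega^k|\le2\pi|k|/N$. ■

### B. Self-dual frames of arbitrary order

Let $D^r=U\Sigma V^*$ be a real singular value decomposition, with the singular values in decreasing order. Following [1], the *Sobolev self-dual frame of order $r$* is the matrix $E$ formed by the last $d$ columns of $U$.

**Lemma 6.** *Let $E$ be this frame, and let $F$ be its Sobolev dual of order $r$. Then*

(i) *$E^*E=I$, and the rows of $E$ have norm at most one;*

(ii) *$F=E^\dagger=E^*$;*

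(iii) *$\|FD^r\|_{2\to2}\le\big(\pi(d+r)/N\big)^r$.*

*Proof:* Part (i) holds because $U$ is orthogonal. Let $V_0$ consist of the last $d$ columns of $V$, and let $\Sigma_0$ be the lower right $d\times d$ block of $\Sigma$. Then $D^{-r}E=V_0\Sigma_0^{-1}$, so

$$
FD^r=(D^{-r}E)^\dagger=\Sigma_0V_0^*=E^*D^r.
$$

This proves (ii). It also shows that $\|FD^r\|_{2\to2}$ is the $d$-th smallest singular value of $D^r$, or equivalently of $(D^*)^r$.

If $d+r>N$, then (iii) follows from $\|D\|_{2\to2}\le2$. Otherwise, choose $d+r$ consecutive integers $k$ with $|k|\le(d+r)/2$. The corresponding $\chi_k$ span a space of dimension $d+r$. The $r$ conditions $f_1=\dots=f_r=0$ leave a subspace of dimension at least $d$, on which Lemma 5 applies with $B=(d+r)/2$. The Courant–Fischer theorem now gives (iii). ■

### C. Root-exponential accuracy

We can now prove [1, Theorem 9].

**Theorem 7.** *Let $K\ge1$ be an integer, $\delta>0$, and $0\le\mu<\delta(K-\frac12)$, and let $c$ and $C$ be as in (5). For $N>d$, let $E$ be the Sobolev self-dual frame and $Q^{\Sigma\Delta}$ the scheme with alphabet $\mathcal A_K^\delta$, both of order $r=\lceil c\sqrt\lambda\rceil$. If $\lambda\ge c^{-2}(\log d)^2$, then every $x\in\mathbb{R}^d$ with $\|x\|_2\le\mu$ satisfies*

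$$
\|x-E^*Q^{\Sigma\Delta}(Ex)\|_2\le Ce^{-c\sqrt\lambda/2}.
$$

*Without the restriction on $\lambda$, the error is at most $C\sqrt d\,e^{-c\sqrt\lambda}$.*

*Proof:* Since $d+r\le2dr$, Lemma 6 gives $\|E^*D^r\|_{2\to2}\le(2\pi r/\lambda)^r$. So Proposition 4 applies with $F=E^*$. ■

**Remark 8.** The numerical values in (5) are not optimized. Lemma 6(iii) is slightly sharper than the estimate $(\pi(d+2r)/N)^r$ from which the constants in [1] are computed. Those constants therefore remain available if one uses the filters of [4].

## IV. Bounds for harmonic frames

The *harmonic frame* $E\in\mathbb{R}^{N\times d}$ has the columns

$$
\sqrt{\tfrac2d}\,\Big(\cos\tfrac{2\pi jn}N\Big)_{n=1}^N,\qquad\sqrt{\tfrac2d}\,\Big(\sin\tfrac{2\pi jn}N\Big)_{n=1}^N,\qquad j=1,\dots,\lfloor d/2\rfloor,
$$

together with the constant column with entries $1/\sqrt d$ when $d$ is odd. Its rows are unit vectors, and $E^*E=\lambda I$ because $N>d$. Every vector $Ex$ with $x\in\mathbb{R}^d$ is real and has frequencies in $[-d/2,d/2]$.

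Here the subspace is prescribed, so we create the leading zeros by multiplication. Products of vectors are taken entrywise; since $\chi_k\chi_l=\chi_{k+l}$, frequencies add.

**Lemma 9.** *For all $N>d$ and $r\ge1$, the Sobolev dual $F$ of order $r$ of the harmonic frame satisfies*

$$
\|FD^r\|_{2\to2}\le\frac1{\sqrt\lambda}\left(\frac{32r}\lambda\right)^r.
$$

*Proof:* Let $y=Ex$, so that $\|y\|_2=\sqrt\lambda\,\|x\|_2$. By (1), it suffices to show that

$$
\|y\|_2\le\left(\frac{32r}\lambda\right)^r\|D^{-r}y\|_2. \tag{9}
$$

If $\lambda\le16r$, this follows from $\|D\|_{2\to2}\le2$. Assume therefore that $N>16dr$, and define

$$
w_n=\prod_{j=1}^r\big(1-\omega^{2d(n-j)}\big),\qquad n=1,\dots,N.
$$

Then $w_1=\dots=w_r=0$ and $\|w\|_\infty\le2^r$. Expanding the product shows that $w-1$ has frequencies in $[2d,2dr]$.

The vector $y^2$ has frequencies in $[-d,d]$, so $(w-1)y^2$ has frequencies in $[d,2dr+d]$. This interval contains no multiple of $N$, and hence the entries of $(w-1)y^2$ sum to zero. As $y$ is real, this says that $\langle wy,y\rangle=\|y\|_2^2$.

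The vector $wy$ has $r$ leading zeros and frequencies in $[-d/2,\,2dr+d/2]$. Lemma 5 with $B=5dr/2$ now yields

$$
\|y\|_2^2=\langle wy,y\rangle=\big\langle(D^*)^r(wy),\,D^{-r}y\big\rangle\le\left(\frac{5\pi r}\lambda\right)^r2^r\,\|y\|_2\,\|D^{-r}y\|_2.
$$

Since $10\pi<32$, this proves (9). ■

The next theorem contains [1, Theorem 18] and makes its dependence on the dimension explicit.

**Theorem 10.** *Let $K\ge1$ be an integer, $\delta>0$, and $0\le\mu<\delta(K-\frac12)$, and let $c$ and $C$ be as in (5). For $N>d$, let $E$ be the harmonic frame. Let $F$ be its Sobolev dual and $Q^{\Sigma\Delta}$ the scheme with alphabet $\mathcal A_K^\delta$, both of order $r=\lceil c\sqrt\lambda\rceil$. Then every $x\in\mathbb{R}^d$ with $\|x\|_2\le\mu$ satisfies*

$$
\|x-FQ^{\Sigma\Delta}(Ex)\|_2\le C\sqrt d\,e^{-c\sqrt\lambda}.
$$

*If $\lambda\ge c^{-2}(\log d)^2$, the error is at most $Ce^{-c\sqrt\lambda/2}$.*

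*Proof:* The rows of $E$ are unit vectors, and Lemma 9 gives (7) because $\lambda>1$. So Proposition 4 applies. ■
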